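# Learning Arbitrary Operators from Noisy Inputs and Sparse Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator learning suffers from a curse of sample complexity: with exact inputs, even Lipschitz operators cannot be learned at an algebraic rate. We show that the situation changes when inputs are measured in Gaussian white noise. For every measurable operator between two smoothness balls and every input distribution, the best possible predictor can then be learned at an algebraic rate, which we determine without logarithmic factors. With $N$ noisy inputs and $P$ noisy point measurements of each output, the minimax excess risk is of order

$$N^{-2\alpha/(2\alpha+1)}+(NP)^{-2\beta/(2\beta+1)},$$

where $\alpha$ and $\beta$ are the smoothness exponents of the input and output functions. These are the rates for denoising a single input and a single output, and restricting to affine operators does not improve them. The curse survives only in a prefactor $\exp\Theta(\sigma^{-2/(2\alpha+1)})$, where $\sigma$ is the noise level. The same exponents hold for all symmetric convex sets with power-law entropy. The main tool is a sharp entropy bound for Gaussian mixtures in Hilbert space.

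## 1 Introduction

Architectures such as DeepONet [2, 3] and the Fourier Neural Operator [4] can approximate any continuous map between function spaces on compact sets. Their statistical theory is less encouraging. For Lipschitz or finitely differentiable operators, the error of every method decays more slowly than any power of the sample size [5, 6, 7]. Algebraic rates are known under strong hypotheses on the operator, chiefly holomorphy [8, 9]. Identifying practically relevant classes with algebraic sample complexity is listed as an open challenge in [10].

These results concern inputs that are known exactly. Consider instead the task of predicting surface pressure from measured surface temperature. The input is noisy, the output is recorded at a few stations, and nothing is known about the regularity of the map between them.

Kissas *et al.* [1] designed LOCA (Learning Operators with Coupled Attention) for such problems. They trained it on a few percent of the output measurements and tested it on noisy inputs, after training on either clean or noisy ones. Their theory establishes universality, which leaves open the question behind these experiments. How many inputs, and how many measurements per output, are needed to predict as well as the noise allows?

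We answer this question without any regularity assumption on the operator. The closest earlier work is that of Delaigle and Meister [11], who found that adding Wiener noise to functional data makes polynomial rates possible in density estimation. They assume stretched-exponential spectral decay, and their upper and lower exponents differ. We treat algebraic decay, as in Sobolev and Hölder balls, and obtain matching bounds.

Our contributions are the following.

- **Exact Rate:** We find the minimax excess risk over all measurable operators in both noise scenarios of [1]. With noisy training inputs, arbitrary operators have the same rate as affine ones.
- **Data Efficiency:** We determine how many measurements per output are useful. With noisy training inputs, one suffices whenever the outputs are at least as smooth as the inputs.
- **Location of the Curse:** The risk factors into an algebraic function of the sample sizes and an exponential function of the noise level. Both factors are necessary.
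- **Entropy of Mixtures:** Gaussian mixtures over a symmetric convex subset of a Hilbert space have the same entropy exponent as the subset itself.
- **Computation:** A closed-form linear attention model attains the optimal exponents at every level of training noise.

Section 2 states the problem and Section 3 describes the estimators. Section 4 contains the main results, and Section 5 gives the closed-form model. Sections 6 and 7 discuss related work and limitations. All proofs are in the appendices.

## 2 Problem Formulation

Let $H$ be a real separable Hilbert space of input functions, such as $L^2(\mathcal X,\mathbb R^{d_u})$. White noise $\xi$ has independent standard normal coordinates in any orthonormal basis of $H$. We denote its law by $\gamma$. Let $\mathcal Y$ be a compact metric space of query locations with a Borel probability measure $\nu$. Norms of output functions are taken in $L^2(\nu)$.

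We fix compact, convex, symmetric sets $\mathcal U\subset H$ and $\mathcal S\subset C(\mathcal Y,[-1,1])$. Directions orthogonal to $\mathcal U$ carry only noise, so we assume that $\mathcal U$ has dense span. The noise levels $\sigma,\eta\in(0,1]$ and $\tau\in[0,1]$ are known.

**Problem 1.** *Let $\mu$ be an unknown probability measure on $\mathcal U$, and let $\mathcal G:\mathcal U\to\mathcal S$ be an unknown measurable operator. We observe*

$$z^i=u^i+\tau\xi^i,\qquad y^i_l,\qquad o^i_l=\mathcal G(u^i)(y^i_l)+\eta\varepsilon^i_l\qquad(i\le N,\ l\le P),$$

*where $u^i\sim\mu$, $\xi^i\sim\gamma$, $y^i_l\sim\nu$ and the standard normal variables $\varepsilon^i_l$ are all independent. For a new $u\sim\mu$, predict $\mathcal G(u)$ from $z=u+\sigma\xi$.*

The cases $\tau=0$ and $\tau=\sigma$ model the "Clean to Noisy" and "Noisy to Noisy" scenarios of [1]. The best predictor is $\mathcal F^\star(z)=\mathbb E[\mathcal G(u)\mid z]$. The excess risk of a predictor $\mathcal F$ is

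$$\mathcal E(\mathcal F)=\mathbb E\|\mathcal F(z)-\mathcal G(u)\|^2-\mathbb E\|\mathcal F^\star(z)-\mathcal G(u)\|^2=\mathbb E\|\mathcal F(z)-\mathcal F^\star(z)\|^2 .$$

We study the minimax excess risk $\mathcal R=\inf_{\hat{\mathcal F}}\sup_{\mu,\mathcal G}\mathbb E\,\mathcal E(\hat{\mathcal F})$. The zero predictor shows that $\mathcal R\le1$.

Write $\mathcal N(T,\epsilon)$ for the smallest size of an $\epsilon$-net of $T$. Write $d_n(T)=\inf_{\dim V\le n}\sup_{x\in T}\operatorname{dist}(x,V)$ for its Kolmogorov width.

**Assumption 1 (Entropy).** For some $\alpha,\beta>0$, we have $\log\mathcal N(\mathcal U,\epsilon)\asymp\epsilon^{-1/\alpha}$ and $\log\mathcal N(\mathcal S,\epsilon)\asymp\epsilon^{-1/\beta}$ as $\epsilon\to0$.

**Assumption 2 (Widths).** $d_n(\mathcal U)=O(n^{-\alpha})$ and $d_n(\mathcal S)=O(n^{-\beta})$.

Hölder and $L^2$-Sobolev balls of order $k$ on $[0,1]^d$ satisfy both assumptions with exponent $k/d$. A ball of functions of bounded variation on $[0,1]$ satisfies only the first, with exponent $1$. Neither assumption restricts how the output depends on the input.

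Our bounds are expressed through

$$a=\frac{2\alpha}{2\alpha+1},\qquad b=\frac{2\beta}{2\beta+1},\qquad D=\sigma^{-2/(2\alpha+1)},\qquad r=\frac1N+\Big(\frac{\tau^2}{\sigma^2N}\Big)^{a}+\frac1{(NP)^{b}} .$$

Unless stated otherwise, the constants $c,C>0$ depend only on $\mathcal U,\mathcal S,\nu,\eta$.

## 3 Proposed Models

From now on we divide all inputs by $\sigma$. They then lie in $K=\mathcal U/\sigma$, the test noise has level $1$, and the training noise has level $t=\tau/\sigma$.

### 3.1 The Best Predictor as an Attention Layer

The law of $u+\xi$ has density $L_u(z)=\exp(\langle u,z\rangle-\|u\|^2/2)$ with respect to $\gamma$. For a nonzero finite positive measure $\pi$ on pairs $(u,s)$, put

$$p_\pi=\int L_u\,d\pi,\qquad q_\pi=\int sL_u\,d\pi,\qquad Q_\pi=(p_\pi,q_\pi),\qquad \mathcal F_\pi=q_\pi/p_\pi .$$

Thus $\mathcal F_\pi$ is a softmax attention layer with query $z$, keys $u$ and values $s$. If $\pi$ is the law of $(u,\mathcal G(u))$, Bayes' rule gives $\mathcal F^\star=\mathcal F_\pi$. This reading of Gaussian posterior means is well known; see for example [12].

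Given estimates $\hat Q=(\hat p,\hat q)$, we predict with

$$\hat{\mathcal F}=\hat q/\max\{\hat p,\|\hat q\|\},\qquad 0/0:=0. \tag{1}$$

### 3.2 Clean Training Inputs

Under Assumption 2, orthonormalize near-optimal subspaces of dimensions $1,2,4,\dots$ in turn. This gives an orthonormal basis of $H$ and an orthonormal system $(\psi_m)$ in $L^2(\nu)$ in which

$$\sum_{i>n}u_i^2\le C\sigma^{-2}n^{-2\alpha}\quad(u\in K),\qquad\sum_{m>n}s_m^2\le Cn^{-2\beta}\quad(s\in\mathcal S). \tag{2}$$

Let $\hat s^i_m=P^{-1}\sum_lo^i_l\psi_m(y^i_l)$. Given $u^i$, this is an unbiased estimate of $\mathcal G(u^i)_m$ with variance at most $2/P$. When $\tau=0$, we use (1) with

$$\hat p=\frac1N\sum_iL_{u^i},\qquad \hat q=\frac1N\sum_iL_{u^i}\sum_{m\le n}\hat s^i_m\psi_m,\qquad n=\lceil(NP)^{1/(2\beta+1)}\rceil. \tag{3}$$

This is attention over the training set, with query locations coupled by the kernel $\sum_{m\le n}\psi_m(y)\psi_m(y')$.

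### 3.3 Noisy Training Inputs

A noisy input has infinite norm and cannot serve as a key. When $\tau=\sigma$, we instead minimize the squared loss used in [1],

$$\frac1{NP}\sum_{i,l}\big(\mathcal F(z^i)(y^i_l)-o^i_l\big)^2, \tag{4}$$

over a finite family of models of the LOCA form $\mathcal F(z)(y)=\sum_j\varphi_j(y)v_j(z)$. The features $v_j$ are fixed scalar attention layers, and $\varphi(y)$ is a vertex of the probability simplex. The family is constructed in Appendix C.

## 4 Theoretical Guarantees

**Theorem 4.1 (Minimax Rate for Arbitrary Operators).** *Let Assumptions 1 and 2 hold, and let $\tau\in\{0,\sigma\}$. For all $N,P\ge1$ and $\sigma\in(0,1]$,*

$$c\min\{1,e^{cD}r\}\le\mathcal R\le e^{CD}r .$$

*The lower bound holds for every $\tau\in[0,1]$ under Assumption 1 alone. When $\tau=\sigma$, a lower bound $c_\sigma r$ holds even if $\mathcal G$ is known to be affine.*

*Proof.* See Appendix C for the upper bound and Appendix D for the lower bounds. ∎

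For fixed $\sigma$, the rates are therefore as follows.

| Training inputs | Minimax excess risk | Order of $P$ at which the rate saturates |
|---|---|---|
| Clean | $N^{-1}+(NP)^{-b}$ | $N^{1/(2\beta)}$ |
| Noisy | $N^{-a}+(NP)^{-b}$ | $\max\{1,N^{a/b-1}\}$ |

The term $N^{-a}$ is the minimax squared error for recovering one element of $\mathcal U$ from $N$ noisy copies [13]. Learning an arbitrary nonlinear operator under an arbitrary input distribution has the same rate. This exponent does not depend on $\mathcal U$ being well approximated by subspaces.

**Theorem 4.2 (Entropy Alone Determines the Exponents).** *Let Assumption 1 hold and let $\tau=\sigma$. For every $\delta\in(0,1)$,*

$$c\,r\le\mathcal R\le C_{\sigma,\delta}\,r^{1-\delta}.$$

*Proof.* See Appendix C.4. ∎

Both upper bounds rest on a geometric fact. For $w$ in a Hilbert space $E$, define its Fock features by

$$\operatorname{Exp}(w)=\big(w^{\mathbf k}/\sqrt{\mathbf k!}\big)_{\mathbf k},$$

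where $\mathbf k$ ranges over finitely supported multi-indices. Since $\langle\operatorname{Exp}w,\operatorname{Exp}w'\rangle=e^{\langle w,w'\rangle}$, their geometry does not depend on the basis. The closed convex hull $\mathcal H(W)$ of $\operatorname{Exp}(W)$ contains the Hermite coefficient sequences of all Gaussian mixtures with means in $W$. It projects onto the convex hull of $W$, and it turns out to be hardly larger than this projection.

**Theorem 4.3 (Mixing Preserves the Entropy Exponent).** *Let $\theta>0$ and $\epsilon\in(0,1]$.*

*(i) Let $A,D\ge1$, and let $E=\bigoplus_{j\ge0}E_j$ be an orthogonal sum with $\dim E_j\le A2^jD$. Let $W$ be the set of $w$ whose components satisfy $\|w_j\|^2\le AD4^{-j\theta}$ for all $j$. Then*

$$\log\mathcal N(\mathcal H(W),\epsilon)\le e^{CD}\epsilon^{-1/\theta},\qquad C=C(A,\theta).$$

*(ii) Let $W$ be compact, convex and symmetric, with $\log\mathcal N(W,\epsilon)=O(\epsilon^{-1/\theta})$. Then $\log\mathcal N(\mathcal H(W),\epsilon)=O(\epsilon^{-1/\theta'})$ for every $\theta'\in(0,\theta)$.*

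*Proof.* See Appendix B. ∎

The explicit dependence on $\sigma$ also lets us treat unbounded inputs.

**Corollary 4.4 (Gaussian Process Inputs).** *Let Assumptions 1 and 2 hold and let $\tau=\sigma$. There is an estimator such that, for every measurable $\mathcal G:H\to\mathcal S$ and every law $\mu$ of the unscaled input with $\mu(H\setminus\lambda\mathcal U)\le2e^{-\lambda^2}$ for all $\lambda\ge1$,*

$$\mathbb E\,\mathcal E(\hat{\mathcal F})\le r\exp\big(CD(\log3N)^{1/(2\alpha+1)}\big).$$

*Proof.* See Appendix C.4. ∎

For fixed $\sigma$ the extra factor is $N^{o(1)}$. By chi-square tail bounds, the corollary covers centered Gaussian laws with covariance eigenvalues $O(i^{-2\alpha-1})$. In the eigenbasis, one takes $\mathcal U=\{u:\sum_{2^j\le i<2^{j+1}}u_i^2\le C4^{-j\alpha}\text{ for all }j\}$.

## 5 Implementation Aspects

Minimizing (4) over our family requires an exhaustive search. A linear attention model, in the sense of [14], is almost as accurate. It also allows the training inputs to be noisier than the test inputs.

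Let $h_{\mathbf k}$ be the orthonormal Hermite polynomials of $L^2(\gamma)$. Put $h^{(t)}_{\mathbf k}(z)=t^{|\mathbf k|}h_{\mathbf k}(z/t)$, extended continuously to $t=0$. Given $\delta\in(0,1)$, choose

$$\zeta\in\big(\tfrac1{2\alpha},\tfrac1{2\alpha}+\delta\big),\qquad \zeta'\in\big(\tfrac1{2\beta},\tfrac1{2\beta}+\delta\big)\setminus\{\zeta\},\qquad\alpha'\in\big(\tfrac1{2\zeta},\alpha\big).$$

Set $\omega_i=(12/\sigma^2)^{1/\zeta}i^{2\alpha'}$, $\omega^{\mathbf k}=\prod_i\omega_i^{k_i}$ and $T=1/r$. We use (1) with

$$\hat p=\sum_{\omega^{\mathbf k}\le T}\Big(\frac1N\sum_ih^{(t)}_{\mathbf k}(z^i)\Big)h_{\mathbf k},\qquad\hat q=\sum_{\omega^{\mathbf k}m^{1/\zeta'}\le T}\Big(\frac1N\sum_ih^{(t)}_{\mathbf k}(z^i)\hat s^i_m\Big)h_{\mathbf k}\psi_m. \tag{5}$$

**Theorem 5.1 (Linear Attention at Every Training Noise Level).** *Under Assumptions 1 and 2, this estimator satisfies $\mathbb E\,\mathcal E(\hat{\mathcal F})\le C_{\sigma,\delta}\,r^{1-\delta}$, uniformly in $N$, $P$ and $\tau\in[0,1]$. It has at most $C_{\sigma,\delta}N^{\max(\zeta,\zeta')}$ coefficients, each an empirical average.*

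*Proof.* See Appendix E. ∎

## 6 Connections to Existing Results

### 6.1 Operator Learning with Exact Inputs

There is no conflict with [5, 6, 7]. Noise raises the error of the best predictor, and our results measure how quickly that error is approached. The prefactor $e^{\Theta(D)}$ restores the curse as $\sigma\to0$. The holomorphic theory [8, 9] does not directly apply to $\mathcal F^\star$: its argument lies outside $H$ almost surely, and its complex extension can have poles.

### 6.2 Measurement Error and Gaussian Mixtures

Carroll, Delaigle and Hall [15] studied prediction with different training and test noise for scalar covariates. In fixed dimension, Gaussian mixtures can be estimated at nearly parametric rates, with bounds that deteriorate with the dimension [16, 17]. In infinite dimension, Delaigle and Meister [11] used a Hermite series density estimator, which (5) adapts. Their class constrains the covariance of the mixing law, whereas ours constrains its support. Estimator (3) is a form of self-normalized importance sampling [18].

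### 6.3 Sparse Functional Data and Convex Hulls

Cai and Yuan [19] obtained the rate $N^{-1}+(NP)^{-b}$ for the mean of sparsely observed curves. Theorem 4.1 shows that a whole predictor has this rate when the training inputs are clean. Our least-squares analysis uses the offset method [20].

Combining linear approximation with Maurey's sampling argument is a familiar way to bound the entropy of convex hulls; see [21, 22]. The additional idea in Theorem 4.3(i) is to split the Fock features by the finest scale they involve. Each piece then has few parameters, and sampling saves enough to remove all logarithms.

## 7 Discussion

Under input noise, the rate of operator learning is set by the regularity of the input and output functions. With noisy training inputs, even assuming that the operator is affine does not improve it.

Several limitations remain. The prefactor is very large at small noise, and our lower bound shows that only further assumptions can reduce it. We assume Gaussian noise of known level. The upper bounds remain valid for exact output measurements, but the lower bound $(NP)^{-b}$ uses $\eta>0$. We do not determine whether $\delta$ can be removed in Theorem 4.2, or for general $\tau$. Finally, we analyze the estimators above, and make no claim about gradient training of LOCA with its scattering encoder.

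## A Nomenclature and Preliminaries

The letter $B$ denotes a quantity $e^{CD}$, where $C$ may grow from line to line. For a subset $T$ of a Hilbert space, $\operatorname{rad}T=\sup_{x\in T}\|x\|$, and $\mathsf w(T)=\mathbb E\sup_{x\in T}\langle x,\xi\rangle$ is its Gaussian width. A cover by balls with centers outside $T$ yields a net in $T$ of twice the radius.

We use the following published results. All sets lie in Hilbert spaces.

- **Hermite expansion and hypercontractivity** [23]. We have $L_u=\sum_{\mathbf k}\operatorname{Exp}(u)_{\mathbf k}h_{\mathbf k}$. If $f=\sum f_{\mathbf k}h_{\mathbf k}$, then $\|f\|_{L^4(\gamma)}^2\le\sum3^{|\mathbf k|}\|f_{\mathbf k}\|^2$. This extends to Hilbert-valued $f$ because the Ornstein–Uhlenbeck semigroup is positive.
- **Maurey** [24]. Every point of $\overline{\operatorname{conv}}\,T$ is within $2\operatorname{rad}(T)/\sqrt n$ of an average of $n$ points of $T$.
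- **Sudakov and Chevet** [24]. We have $\log\mathcal N(T,\epsilon)\le C\mathsf w(T)^2/\epsilon^2$. The set of products $x\otimes x'$ satisfies $\mathsf w(T\otimes T')\le\mathsf w(T)\operatorname{rad}T'+\mathsf w(T')\operatorname{rad}T$.
- **Carl–Kyrezi–Pajor** [21]. If $\log\mathcal N(T,\epsilon)=O(\epsilon^{-p})$ with $p>2$, the same holds for $\overline{\operatorname{conv}}\,T$.
- **Gaussian approximation numbers** [25, Theorem 9.1; 26, Lemma 2.1]. Let $W\subset E$ be compact, convex and symmetric, with entropy numbers $e_k(W)=\inf\{\epsilon:\mathcal N(W,\epsilon)\le2^{k-1}\}$. For each $n$ there is a subspace $V$ with $\dim V<n$ such that the projection of $W$ onto $V^\perp$ has Gaussian width at most $C\sum_{k\ge cn}e_k(W)k^{-1/2}(1+\log k)$, with absolute constants. This is the cited inequality for the operator $x\mapsto\langle x,\cdot\rangle$ from $E$ to $C(W)$.

The derivative of $\operatorname{Exp}$ at $w$ in direction $x$ has squared norm $e^{\|w\|^2}(\|x\|^2+\langle w,x\rangle^2)$. Hence $\operatorname{Exp}$ is $e^{\rho^2}$-Lipschitz on the ball of radius $\rho$.

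Since $\sigma\sqrt D=D^{-\alpha}$, Assumption 1 gives a partition of $K$ into $M\le B$ Borel cells $K_i$, each within distance $\sqrt D$ of a center $\bar u_i\in K$.

**Lemma A.1.** *If $\pi$ is a probability measure with $\|u\|\le\rho$ almost surely, and $f=\sum f_{\mathbf k}h_{\mathbf k}$, then*

$$\int\frac{\|f\|^2}{p_\pi}\,d\gamma\le e^{3\rho^2/2}\sum_{\mathbf k}3^{|\mathbf k|}\|f_{\mathbf k}\|^2 .$$

*Proof.* Jensen's inequality gives $\int p_\pi^{-2}d\gamma\le\iint L_u^{-2}d\gamma\,d\pi\le e^{3\rho^2}$. Apply Cauchy–Schwarz and hypercontractivity. ∎

**Lemma A.2.** *If $\pi$ is the law of $(u,\mathcal G(u))$, the predictor (1) satisfies*

$$\mathcal E(\hat{\mathcal F})\le4\int\frac{\|\hat Q-Q_\pi\|^2}{p_\pi}\,d\gamma.$$

*Proof.* Let $\tilde p=\max\{\hat p,\|\hat q\|\}$. Since $p_\pi=\max\{p_\pi,\|q_\pi\|\}$, we have $|\tilde p-p_\pi|\le\|\hat Q-Q_\pi\|$. Also $\|\hat{\mathcal F}\|\le1$ and

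$$p_\pi(\hat{\mathcal F}-\mathcal F_\pi)=(p_\pi-\tilde p)\hat{\mathcal F}+\hat q-q_\pi.$$

The claim follows because the test input has density $p_\pi$. ∎

## B Proof of Theorem 4.3

### B.1 Part (i)

**Step 1: Weights.** Choose $\theta'\in(0,\theta)$ and $\zeta>1/(2\theta')$ such that

$$g:=\frac1{2\zeta}+\frac12>\theta.$$

Take a basis adapted to the blocks $E_j$. Give each coordinate in block $j$ the weight $\omega_j=2\cdot4^{j\theta'}$, and let $\omega^{\mathbf k}$ be the product of the weights with multiplicities $\mathbf k$. For $w\in W$,

$$\sum_j\omega_j\|w_j\|^2\le CD,\qquad\sum_{\mathbf k}(\omega^{\mathbf k})^{-\zeta}=\prod_j(1-\omega_j^{-\zeta})^{-\dim E_j}\le B. \tag{6}$$

The first bound uses $\theta'<\theta$, and the second uses $2\theta'\zeta>1$.

**Step 2: Splitting by the finest scale.** Let $\Lambda_j$ be the set of multi-indices whose last nonzero entry lies in block $j$. The restriction of $\operatorname{Exp}(w)$ to $\Lambda_j$ is

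$$X_j(w)=\operatorname{Exp}(w_{<j})\otimes\big(\operatorname{Exp}(w_j)-\operatorname{Exp}(0)\big).$$

By (6) and $e^x-1\le xe^x$,

$$\sum_{\mathbf k\in\Lambda_j}\frac{\omega^{\mathbf k}}{\omega_j}\operatorname{Exp}(w)_{\mathbf k}^2=\exp\Big(\sum_{i<j}\omega_i\|w_i\|^2\Big)\frac{e^{\omega_j\|w_j\|^2}-1}{\omega_j}\le B4^{-j\theta}. \tag{7}$$

Since $\omega^{\mathbf k}\ge\omega_j$ on $\Lambda_j$, it follows that $\|X_j(w)\|\le B2^{-j\theta}$.

**Step 3: Covering one piece.** Fix an integer $n\ge1$. Call the indices $\mathbf k\in\Lambda_j$ with $\omega^{\mathbf k}/\omega_j\le n^{1/\zeta}$ the head, and the other indices the tail. We record three facts.

- The head has at most $B2^jn$ indices. Each is the sum of a unit index in block $j$ and an index of weight at most $n^{1/\zeta}$, and by (6) there are at most $Bn$ of the latter.
- By (7), the tail of $X_j(w)$ has norm at most $B2^{-j\theta}n^{-1/(2\zeta)}$.
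- The set $X_j(W)$ has a $B2^{-j\theta}n^{-g}$-net of logarithmic size at most $B2^j\log(2n)$.

For the third fact, the product formula and the Lipschitz bound on $\operatorname{Exp}$ give

$$\|X_j(w)-X_j(w')\|\le B\big(2^{-j\theta}\|w_{<j}-w'_{<j}\|+\|w_j-w_j'\|\big).$$

The vectors $w_{<j}$ and $2^{j\theta}w_j$ lie in balls of radius $C\sqrt D$ and dimension at most $A2^jD$. It suffices to discretize both to accuracy $n^{-g}$.

Now take a point of $\overline{\operatorname{conv}}\,X_j(W)$. We approximate its head to accuracy $B2^{-j\theta}n^{-g}$ using a volumetric net of logarithmic size $B2^jn\log(2n)$.

By Maurey's lemma, its tail is within $B2^{-j\theta}n^{-1/(2\zeta)-1/2}=B2^{-j\theta}n^{-g}$ of an average of the tails of $n$ points of $X_j(W)$. We replace these $n$ points by points of the net from the third fact. This proves

$$\log\mathcal N\big(\overline{\operatorname{conv}}\,X_j(W),\,B2^{-j\theta}n^{-g}\big)\le B2^jn\log(2n). \tag{8}$$

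**Step 4: Summing the pieces.** Fix $\lambda\in(\theta/g,1)$ and an integer $J\ge0$. Every point of $\mathcal H(W)$ has coordinate $1$ at $\mathbf k=0$, and its restriction to $\Lambda_j$ lies in $\overline{\operatorname{conv}}\,X_j(W)$.

For $j\le J$, apply (8) with $n=\lceil2^{\lambda(J-j)}\rceil$. For $j>J$, approximate the piece by zero. Since $\lambda g>\theta$, the total error is at most

$$B\sum_{j\le J}2^{-j\theta-\lambda g(J-j)}+B\sum_{j>J}2^{-j\theta}\le B2^{-J\theta}.$$

Since $\lambda<1$, the logarithmic size of the cover is at most

$$B\sum_{j\le J}2^{j+\lambda(J-j)}(J-j+1)\le B2^J.$$

Taking the least $J$ for which the error bound is at most $\epsilon/2$ proves (i). ∎

### B.2 Part (ii)

Constants here may depend on $W$ and on the exponents. If $\theta\le1/2$, then $1/\theta'>2$. The set $\operatorname{Exp}(W)$ is a Lipschitz image of $W$, so the Carl–Kyrezi–Pajor theorem gives the claim.

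Let $\theta>1/2$ and $0<\vartheta<\theta-1/2$. We have $e_k(W)\le Ck^{-\theta}$. Apply the bound on Gaussian approximation numbers with $n=1,2,4,\dots$, and orthogonalize the resulting subspaces successively. This gives orthogonal blocks $E_j$ such that the projections $W_j$ of $W$ satisfy

$$\dim E_j\le2^{j+1},\qquad \mathsf w(W_j)\le C2^{-j\vartheta}.$$

A symmetric set $T$ has $\operatorname{rad}T\le\sqrt{\pi/2}\,\mathsf w(T)$. Hence $W\subset\bigoplus_jE_j$. For symmetric sets, Chevet's inequality also becomes $\mathsf w(T\otimes T')\le3\mathsf w(T)\mathsf w(T')$.

Represent $\operatorname{Exp}(w)$ isometrically as $\bigoplus_kw^{\otimes k}/\sqrt{k!}$. For a word $\mathbf j=(j_1,\dots,j_k)$ with $k\ge1$, consider the projection of $\mathcal H(W)$ onto $E_{j_1}\otimes\dots\otimes E_{j_k}$. Its dimension and Gaussian width are at most

$$n_{\mathbf j}=\prod_i2^{j_i+1},\qquad\mathsf w_{\mathbf j}=\frac{C^k}{\sqrt{k!}}\prod_i2^{-j_i\vartheta}.$$

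For $1/(1+\vartheta)<p<1$,

$$\sum_{\mathbf j}n_{\mathbf j}^{1-p}\mathsf w_{\mathbf j}^p\le\sum_k\frac{C^k}{(k!)^{p/2}}\Big(\sum_j2^{j(1-p-p\vartheta)}\Big)^k<\infty .$$

Thus, for $\lambda>0$, the words with $\mathsf w_{\mathbf j}\ge\lambda n_{\mathbf j}$ have total dimension at most $C\lambda^{-p}$. The other words have total width at most $C\lambda^{1-p}$. A volumetric net for the former and Sudakov's inequality for the latter give

$$\log\mathcal N(\mathcal H(W),\epsilon)\le C\lambda^{-p}\log(C/\epsilon)+C\lambda^{2-2p}\epsilon^{-2}.$$

With $\lambda=\epsilon^{2/(2-p)}$, this is at most $C\epsilon^{-2p/(2-p)}\log(C/\epsilon)$. We can take $p$ arbitrarily close to $1/(\theta+1/2)$, and then $2p/(2-p)$ is arbitrarily close to $1/\theta$. ∎

## C Proof of the Upper Bounds

Since $\mathcal R\le1$, we may assume $r\le1$.

### C.1 Clean Training Inputs

Let $\pi$ be the law of $(u,\mathcal G(u))$. For each cell of positive mass, let $\mu_i$ be $\mu$ conditioned on $K_i$. Jensen's inequality gives $1/p_\pi\le\mu(K_i)^{-1}\int L_v^{-1}d\mu_i(v)$. Since $\int L_u^2L_v^{-1}d\gamma=e^{\|u-v\|^2}$, summing over the cells gives

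$$\iint\frac{L_u^2}{p_\pi}\,d\gamma\,d\mu(u)\le Me^{4D}\le B.$$

Apply Lemma A.2 to (3). By (2), the squared bias at $z$ is at most $Cn^{-2\beta}p_\pi(z)^2$. The variance at $z$ is at most $N^{-1}(2+2n/P)\int L_u(z)^2d\mu(u)$. Therefore

$$\mathbb E\,\mathcal E(\hat{\mathcal F})\le Cn^{-2\beta}+B\Big(\frac1N+\frac n{NP}\Big)\le Br. \qquad∎$$

### C.2 Least Squares with Two Sample Sizes

The $NP$ measurements are dependent. The next lemma shows that the complexity of a model at a single query is divided by $N$, while its total complexity is divided by $NP$.

**Lemma C.1.** *Let $\tau=\sigma$, and let $\mathcal L$ be a finite set of measurable predictors with $|\mathcal F(z)(y)|\le1$. Suppose that for every $y$, the set $\{\mathcal F(\cdot)(y):\mathcal F\in\mathcal L\}$ has at most $n_0$ elements. Then a minimizer of (4) over $\mathcal L$ satisfies*

$$\mathbb E\,\mathcal E(\hat{\mathcal F})\le2\min_{\mathcal F\in\mathcal L}\mathcal E(\mathcal F)+408\Big(\frac{\log n_0}N+\frac{\log|\mathcal L|}{NP}\Big).$$

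*Proof.* Put $\lambda=1/204$. Suppose that each of $k$ random variables is an average of $n$ independent terms $X$ with $\mathbb Ee^{\lambda X}\le1$. By Jensen's inequality, their maximum has expectation at most $\log k/(\lambda n)$. We use this twice.

For $\mathcal F\in\mathcal L$, define functions of $y$ by

$$\Delta_i=\mathcal F(z^i)-\mathcal F^\star(z^i),\qquad g_i=\Delta_i^2-2\Delta_i\big(\mathcal G(u^i)-\mathcal F^\star(z^i)\big).$$

Then $|\Delta_i|\le2$ and $|g_i|\le6|\Delta_i|$. The loss (4) of $\mathcal F$ minus that of $\mathcal F^\star$ is

$$\hat{\mathcal E}(\mathcal F)=\frac1{NP}\sum_{i,l}Y_{il},\qquad Y_{il}=g_i(y^i_l)-2\eta\varepsilon^i_l\Delta_i(y^i_l).$$

Its mean is $\mathcal E(\mathcal F)$.

First condition on all pairs $(u^i,z^i)$, so that the $Y_{il}$ are independent. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{-\lambda Y_{il}}=\int e^{-\lambda g_i+2\lambda^2\eta^2\Delta_i^2}d\nu\le\exp\Big(-\lambda\int g_i\,d\nu+51\lambda^2\|\Delta_i\|^2\Big)=\exp\Big(-\lambda\int G_i\,d\nu\Big),$$

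where $G_i=g_i-\Delta_i^2/4$. Hence

$$Z=\max_{\mathcal F}\Big[\frac1N\sum_i\int G_i\,d\nu-\hat{\mathcal E}(\mathcal F)\Big]\quad\text{satisfies}\quad\mathbb EZ\le\frac{\log|\mathcal L|}{\lambda NP}.$$

Next fix $y$, remove the conditioning, and put $v(y)=\mathbb E\Delta_i(y)^2$. The variables $G_i(y)$ are independent, have mean $3v(y)/4$, and satisfy $|G_i|\le6|\Delta_i|$. Therefore

$$\mathbb Ee^{-\lambda G_i(y)}\le e^{-3\lambda v(y)/4+36\lambda^2v(y)}\le e^{-\lambda v(y)/2}.$$

They depend on $\mathcal F$ only through $\mathcal F(\cdot)(y)$. Hence

$$Z_y=\max_{\mathcal F}\Big[\frac{v(y)}2-\frac1N\sum_iG_i(y)\Big]\quad\text{satisfies}\quad\mathbb EZ_y\le\frac{\log n_0}{\lambda N}.$$

For every $\mathcal F\in\mathcal L$, we have $\mathcal E(\mathcal F)/2\le\int Z_y\,d\nu+Z+\hat{\mathcal E}(\mathcal F)$. Apply this to $\hat{\mathcal F}$ and use $\mathbb E\min\hat{\mathcal E}\le\min\mathcal E$. ∎

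### C.3 Noisy Training Inputs

For finite positive measures $\pi,\pi'$, define

$$\chi(\pi,\pi')=\int\frac{\|Q_\pi-Q_{\pi'}\|^2}{p_\pi+p_{\pi'}}\,d\gamma.$$

**Lemma C.2.** *Let $\theta=\min(\alpha,\beta)$ and $\epsilon\in(0,1]$. There is a set $\Pi$ of positive measures on $K\times\mathcal S$, with masses in $[1,2]$ and $\log|\Pi|\le B\epsilon^{-1/\theta}$, such that every probability measure $\pi$ on $K\times\mathcal S$ has $\chi(\pi,\pi')\le6\epsilon^2$ for some $\pi'\in\Pi$. The same holds with $[-1,1]$ in place of $\mathcal S$ and $\theta=\alpha$.*

*Proof.* First let $\pi_i,\pi_i'$ be probability measures on $K_i\times\mathcal S$. The identity $L_u(z)=L_{\bar u_i}(z)L_{u-\bar u_i}(z-\bar u_i)$ shows that the left side of (9) below is unchanged when all inputs are translated by $-\bar u_i$. Put $w=(\sqrt3(u-\bar u_i),s)$. Lemma A.1 gives

$$\int\frac{\|Q_{\pi_i}-Q_{\pi_i'}\|^2}{p_{\pi_i}}\,d\gamma\le e^{3D/2}\Big\|\int\operatorname{Exp}(w)\,d(\pi_i-\pi_i')\Big\|^2. \tag{9}$$

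Here we used that the numbers $3^{|\mathbf k|/2}\operatorname{Exp}(u-\bar u_i)_{\mathbf k}$, and their products with the $s_m$, are distinct coordinates of $\operatorname{Exp}(w)$.

Let block $0$ consist of the first $\lceil D\rceil$ input coordinates and the first output coordinate. For $j\ge1$, let block $j$ consist of the input coordinates in $(2^{j-1}\lceil D\rceil,2^j\lceil D\rceil]$ and the output coordinates in $(2^{j-1},2^j]$. Then $\|w_0\|^2\le3D+1$. For $j\ge1$, (2) and $\sigma^{-2}D^{-2\alpha}=D$ give $\|w_j\|^2\le CD4^{-j\theta}$.

By Theorem 4.3(i), we can therefore make (9) at most $\epsilon^2$ by choosing $\pi_i'$ from a fixed list of logarithmic size $B\epsilon^{-1/\theta}$.

Now write $\pi=\sum_i\lambda_i\pi_i$, where $\lambda_i$ is the mass of cell $i$. Let $\lambda_i'$ be the least positive multiple of $\epsilon^2/M$ with $\lambda_i'\ge\lambda_i$. Then $\pi'=\sum_i\lambda_i'\pi_i'$ has mass in $[1,2]$. The function $(x,p)\mapsto\|x\|^2/p$ is subadditive, and $\|Q_{\pi_i'}\|^2\le2p_{\pi_i'}^2$. Thus

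$$\chi(\pi,\pi')\le\sum_i\chi(\lambda_i\pi_i,\lambda_i'\pi_i')\le\sum_i\Big(2\lambda_i\epsilon^2+4\frac{(\lambda_i-\lambda_i')^2}{\lambda_i'}\Big)\le6\epsilon^2.$$

The logarithm of the number of possible $\pi'$ is at most $M(B\epsilon^{-1/\theta}+\log(2M/\epsilon^2))\le B\epsilon^{-1/\theta}$. In the scalar case the only output coordinate lies in block $0$, so we may take $\theta=\alpha$. ∎

We need two elementary inequalities:

$$\int\|\mathcal F_\pi-\mathcal F_{\pi'}\|^2(p_\pi+p_{\pi'})\,d\gamma\le8\chi(\pi,\pi'),\qquad p_\pi\le2p_{\pi'}+6\frac{(p_\pi-p_{\pi'})^2}{p_\pi+p_{\pi'}}. \tag{10}$$

For the first, note that

$$p_\pi(\mathcal F_\pi-\mathcal F_{\pi'})=q_\pi-q_{\pi'}-\mathcal F_{\pi'}(p_\pi-p_{\pi'})$$

has norm at most $\sqrt2\|Q_\pi-Q_{\pi'}\|$. Add the same bound with $\pi$ and $\pi'$ exchanged, then square and integrate. For the second, the fraction is at least $p_\pi/6$ whenever $p_\pi>2p_{\pi'}$.

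**The features.** Let $v_1,\dots,v_{n_0}$ be the attention layers of the measures in the scalar case of Lemma C.2. They are bounded by $1$, and $\log n_0\le B\epsilon^{-1/\alpha}$.

**The weights.** Fix $\pi'\in\Pi$ and $y\in\mathcal Y$. The function $\mathcal F_{\pi'}(\cdot)(y)$ is the scalar attention layer of the image of $\pi'$ under $(u,s)\mapsto(u,s(y))$. Normalizing this image and using Lemma C.2 and (10) gives

$$\min_j\int\big(v_j(z)-\mathcal F_{\pi'}(z)(y)\big)^2p_{\pi'}(z)\,d\gamma(z)\le96\epsilon^2 .$$

Let $j(y)$ be the least minimizer, which is measurable in $y$. Put $\tilde{\mathcal F}_{\pi'}(z)(y)=v_{j(y)}(z)$ and $\mathcal L=\{\tilde{\mathcal F}_{\pi'}:\pi'\in\Pi\}$. This family does not depend on the data.

**The risk.** Let $\pi$ be the law of $(u,\mathcal G(u))$, and choose $\pi'\in\Pi$ with $\chi(\pi,\pi')\le6\epsilon^2$. The second inequality in (10) gives

$$\int\|\tilde{\mathcal F}_{\pi'}-\mathcal F_{\pi'}\|^2p_\pi\,d\gamma\le192\epsilon^2+24\chi(\pi,\pi').$$

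Together with the first inequality, this yields $\mathcal E(\tilde{\mathcal F}_{\pi'})\le C\epsilon^2$. By Lemma C.1,

$$\mathbb E\,\mathcal E(\hat{\mathcal F})\le C\epsilon^2+B\frac{\epsilon^{-1/\alpha}}N+B\frac{\epsilon^{-1/\min(\alpha,\beta)}}{NP}.$$

Take $\epsilon^2=r$. Since $1/N\le r^{1+1/(2\alpha)}$ and $1/(NP)\le r^{1+1/(2\beta)}$, the right side is at most $Br$. This completes the upper bound in Theorem 4.1. ∎

### C.4 Proof of Theorem 4.2 and Corollary 4.4

**Theorem 4.2.** The lower bound is contained in Theorem 4.1, since $r\le3$. For the upper bound, repeat Appendix C.3 with the single cell $K$ and center $0$. The factor in (9) becomes a constant depending on $\sigma$.

Apply Theorem 4.3(ii) to $\sqrt3K\times[-1,1]$ and to $\sqrt3K\times\mathcal S$. This gives

$$\log n_0\le C_{\sigma,\delta}\,\epsilon^{-1/\alpha-2\delta},\qquad\log|\mathcal L|\le C_{\sigma,\delta}\,\epsilon^{-1/\min(\alpha,\beta)-2\delta}.$$

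With $\epsilon^2=r$, Lemma C.1 gives the claim. ∎

**Corollary 4.4.** Take $\lambda^2=2\log(3N)$, and let $\mu'$ be $\mu$ conditioned on $\lambda\mathcal U$. The total variation distance between $\mu$ and $\mu'$ is at most $N^{-2}$.

Replacing $\mathcal U$ by $\lambda\mathcal U$ is equivalent to replacing $\sigma$ by $\sigma/\lambda$. The estimator of Appendix C.3 therefore has expected excess risk at most $r\exp(CD\lambda^{2/(2\alpha+1)})$ under $\mu'$.

Passing from $\mu'$ to $\mu$ changes the law of the training data by at most $1/N$ in total variation. It changes the squared error of each predictor bounded by $1$, and hence the optimal squared error, by at most $4/N^2$. The expected excess risk thus changes by at most $C/N\le Cr$. ∎

## D Proof of the Lower Bounds

### D.1 Preparation

**Separated centers.** For large $D$, Assumption 1 gives $\log\mathcal N(K/2,\sqrt D)\ge cD$. For a small constant $c_0$, we can therefore choose $M=\lfloor e^{c_0D}\rfloor$ points $\bar u_1,\dots,\bar u_M\in K/2$ at pairwise distances at least $\sqrt D$. We take $c_0$ so small that $M=1$ unless $D$ is large. These points replace the centers of Appendix A.

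Fix $j$ and vectors $f_i$ with $\|f_i\|\le1$. At $z=\bar u_j+\xi$, put

$$R=\sum_{i\ne j}\frac{L_{\bar u_i}(z)+L_{\bar u_i+f_i}(z)}{L_{\bar u_j}(z)}.$$

We have $\mathbb E\sqrt{L_v(z)/L_{\bar u_j}(z)}=e^{-\|v-\bar u_j\|^2/8}$. After decreasing $c_0$ if necessary,

$$\mathbb P(R>1)\le\mathbb E\sqrt R\le2(M-1)e^{-(\sqrt D-1)^2/8}\le0.01. \tag{11}$$

**Local packings.** For small $\epsilon$, there is an $\epsilon$-separated set $\Theta\subset\mathcal U/2$ with

$$\operatorname{rad}\Theta\le C\epsilon,\qquad\log|\Theta|\ge c\epsilon^{-1/\alpha}.$$

To construct it, take a maximal $\epsilon$-separated subset of $\mathcal U/4$, and cover $\mathcal U/4$ optimally by balls of radius $C\epsilon/2$. For large $C$, Assumption 1 shows that one ball contains $\exp(c\epsilon^{-1/\alpha})$ of the points. Subtract one of these points from all of them. The same argument applies to $\mathcal S$ with exponent $\beta$.

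**Resampling.** Suppose that $(\mu,\mathcal G)$ depends on independent uniform elements $x_1,\dots,x_M$ of a packing $\Theta$, and that $\mu(\{\bar u_j\})\ge1/(2M)$ for every $j$. Write $\mathcal F_x$ for the best predictor.

Fix $j$. Reveal to the learner all $x_i$ with $i\ne j$, and the index of the atom behind each training input. Obtain $x'$ from $x$ by resampling $x_j$ from its posterior. The two parameters are conditionally independent and identically distributed, so at $z=\bar u_j+\xi$,

$$\mathbb E\|\hat{\mathcal F}(z)-\mathcal F_x(z)\|^2\ge\tfrac14\mathbb E\|\mathcal F_x(z)-\mathcal F_{x'}(z)\|^2.$$

Summing over $j$ with weights $1/(2M)$ gives

$$\mathcal R\ge\tfrac18\min_j\mathbb E\|(\mathcal F_x-\mathcal F_{x'})(\bar u_j+\xi)\|^2. \tag{12}$$

Let $I$ be the mutual information between $x_j$ and everything the learner sees. If $|\Theta|\ge16$ and $I\le\frac14\log|\Theta|$, Fano's inequality gives $\mathbb P(x_j'\ne x_j)\ge1/2$.

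### D.2 The Three Terms

Fix $s_0\in\mathcal S$ with $\|s_0\|>0$. Below, $c_1$ is a sufficiently small constant.

**The output term.** Let $\mu$ be uniform on the centers, and let $\mathcal G(\bar u_i)=x_i$. Here $\Theta$ is a local packing of $\mathcal S$ at scale $\epsilon=c_1\min\{1,(M/NP)^{b/2}\}$.

On average $N/M$ examples come from center $j$. Bounding the information by the Kullback–Leibler divergence from the case $x_j=0$ gives

$$I\le \frac{CNP\epsilon^2}{M\eta^2}\le Cc_1^{2+1/\beta}\epsilon^{-1/\beta}.$$

Thus Fano's inequality applies. On the event $R\le1$, the attention weight of center $j$ is at least $1/2$, so $\|\mathcal F_x-\mathcal F_{x'}\|\ge\|x_j-x_j'\|/2$. By (11) and (12),

$$\mathcal R\ge c\min\{1,(M/NP)^b\}. \tag{13}$$

**The input term.** Let $\tau>0$. Take a local packing of $\mathcal U$ at scale $\epsilon=c_1\min\{\sigma,(\tau^2M/N)^{a/2}\}$, and divide it by $\sigma$ to obtain $\Theta\subset K/2$. Fix $f\in\mathcal U/2\subset K/2$ with $0<\|f\|\le1/2$. For small $c_1$, we have $\operatorname{rad}\Theta\le\|f\|/2$.

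Put $f_i=f+x_i$. Let $\mu$ be uniform on the $2M$ distinct points $\bar u_i$ and $\bar u_i+f_i$, and set

$$\mathcal G(\bar u_i)=0,\qquad\mathcal G(\bar u_i+f_i)=s_0.$$

Once the indices of the atoms are revealed, only the noisy inputs carry information about $x_j$. Hence

$$I\le\frac{CN\epsilon^2}{M\tau^2}\le Cc_1^{2+1/\alpha}\epsilon^{-1/\alpha},$$

and Fano's inequality applies again. At $z=\bar u_j+\xi$,

$$\mathcal F_x(z)=\frac{R_++e^Y}{1+R+e^Y}\,s_0,\qquad Y=\langle f_j,\xi\rangle-\tfrac12\|f_j\|^2,$$

where $0\le R_+\le R$, and neither $R_+$ nor $R$ depends on $x_j$. If $R\le1$, the derivative of the fraction in $Y$ is at least $e^Y/(2+e^Y)^2$.

Condition on $x$ and $x'$ with $x_j\ne x_j'$, and let $Y'$ correspond to $x'$. Each of the events $R\le1$, $|Y|\le4$ and $|Y'|\le4$ has probability at least $0.99$. The difference $Y-Y'$ is normal with standard deviation at least $\epsilon/\sigma$, so $|Y-Y'|\ge\epsilon/(2\sigma)$ with probability at least $0.6$.

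All four events hold with probability at least $1/2$. On their intersection, $\|\mathcal F_x-\mathcal F_{x'}\|\ge c\epsilon/\sigma$. By (12) and $\sigma^{-2}\ge\sigma^{-2a}$,

$$\mathcal R\ge c\min\Big\{1,\Big(\frac{\tau^2M}{\sigma^2N}\Big)^a\Big\}. \tag{14}$$

**The sampling term.** Place $n=\lceil2N/M\rceil$ distinct points of $K$ near each center, and let $\mu$ be uniform on these $nM$ points. Give them independent uniform labels $\pm s_0$.

Each point is absent from the training set with probability at least $1-N/(nM)\ge1/2$. The labels of absent points remain independent and uniform given the data. If $\varphi_k(z)$ are the attention weights of the points, the average excess risk of any estimator is therefore at least $\frac12\|s_0\|^2\,\mathbb E\sum_k\varphi_k(z)^2$.

Let the points tend to their centers. In the limit, (11) shows that with probability at least $0.99$, the $n$ points at the test input's center each have weight at least $1/(2n)$. By bounded convergence,

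$$\mathcal R\ge c/n\ge c\min\{1,M/N\}. \tag{15}$$

Since $M\ge e^{c_0D}/2$, the bounds (13)–(15) give $\mathcal R\ge c\min\{1,e^{cD}r\}$.

**Affine operators.** Let $\tau=\sigma$, and use the first two constructions with $M=1$ and $\bar u_1=0$. In the first, $\mathcal G$ can be taken constant. In the second, it can be taken to be

$$\mathcal G(u)=\frac{\langle u,f\rangle}{\langle f_1,f\rangle}\,s_0.$$

The denominator is at least $\|f\|^2/2$. This linear map therefore sends $K$ into $\mathcal S$ once $s_0$ is scaled by a factor depending on $\sigma$. We obtain the lower bound $c_\sigma(N^{-a}+(NP)^{-b})\ge c_\sigma r/2$. ∎

## E Proof of Theorem 5.1

Constants may now depend on $\sigma$ and $\delta$. If $r>1$, the estimator is zero and the claim is immediate, so let $T=1/r\ge1$. By Lemmas A.1 and A.2,

$$\mathbb E\,\mathcal E(\hat{\mathcal F})\le C\sum_{\mathbf k}3^{|\mathbf k|}\,\mathbb E\|\hat Q_{\mathbf k}-(Q_\pi)_{\mathbf k}\|^2. \tag{16}$$

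The translation formula for Hermite polynomials reads

$$h^{(t)}_{\mathbf k}(u+t\xi)=\sum_{\mathbf n\le\mathbf k}\binom{\mathbf k}{\mathbf n}^{1/2}\operatorname{Exp}(u)_{\mathbf k-\mathbf n}\,t^{|\mathbf n|}h_{\mathbf n}(\xi). \tag{17}$$

Its mean is $\operatorname{Exp}(u)_{\mathbf k}$. Given $u^i$, the variables $z^i$ and $\hat s^i_m$ are independent. Every coefficient retained in (5) is therefore unbiased.

**Bias.** Since $\alpha'<\alpha$ and $1/\zeta'<2\beta$, (2) shows that $\sum_i\omega_iu_i^2$ and $\sum_mm^{1/\zeta'}s_m^2$ are bounded on $K$ and $\mathcal S$. By Jensen's inequality, the omitted coefficients contribute at most

$$T^{-1}\int\exp\Big(3\sum_i\omega_iu_i^2\Big)\Big(1+\sum_mm^{1/\zeta'}s_m^2\Big)d\pi\le C/T$$

to the sum in (16).

**Variance.** The choice of weights gives

$$\sum_{\mathbf n}(6/\sigma^2)^{|\mathbf n|}(\omega^{\mathbf n})^{-\zeta}=\prod_i\big(1-\tfrac12i^{-2\alpha'\zeta}\big)^{-1}<\infty. \tag{18}$$

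For $\mathbf n\ne0$, we have $t^{2|\mathbf n|}\le t^2\sigma^{-2|\mathbf n|}$. Using (17), $\binom{\mathbf k}{\mathbf n}\le2^{|\mathbf k|}$ and (18), we obtain for all $u\in K$ and $S\ge1$

$$\sum_{\omega^{\mathbf k}\le S}3^{|\mathbf k|}\,\mathbb E\,h^{(t)}_{\mathbf k}(u+t\xi)^2\le e^{6\|u\|^2}\sum_{\omega^{\mathbf n}\le S}(6t^2)^{|\mathbf n|}\le C(1+t^2S^\zeta).$$

Also $\mathbb E[(\hat s^i_m)^2\mid u^i]\le\mathcal G(u^i)_m^2+2/P$ and $\sum_m\mathcal G(u^i)_m^2\le1$. The retained coefficients thus contribute at most

$$\frac CN\Big(1+t^2T^\zeta+\frac1P\sum_{m\le T^{\zeta'}}\big(1+t^2T^\zeta m^{-\zeta/\zeta'}\big)\Big)\le C\Big(\frac{1+t^2T^\zeta}N+\frac{T^{\zeta'}}{NP}\Big).$$

The last step uses $\zeta\ne\zeta'$ and $t\le1/\sigma$.

By the definition of $r$, we have $1/N\le r$, $t^2/N\le r^{1+1/(2\alpha)}$ and $1/(NP)\le r^{1+1/(2\beta)}$. With $T=1/r$, both the bias and the variance are at most $Cr^{1-\delta}$.

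Finally, (18) shows that at most $CS^\zeta$ multi-indices have weight at most $S$. Summing over $m$ bounds the number of coefficients by $CT^{\max(\zeta,\zeta')}$, and $T\le N$. ∎
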